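\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\enc}{\mathsf{Enc}}
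\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}

\title{Tight Tail Bounds for Coordinatewise Hadamard Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar quantization after a randomized Hadamard transform is a standard way to
compress vectors for inner-product estimation. Lin, Mirrokni, and Woodruff
proved that one transform, with pairwise-independent dithers, already gives
variance $O(4^{-b}/d)$ at $b$ bits per coordinate~\cite{LMW26}. We ask what
further transforms buy when the estimate must hold with high probability. With
$k$ Walsh--Hadamard transforms and failure probability $e^{-L}$, we show that
the optimal worst-case error of coordinatewise quantization is
\[
    \Theta_k\!\left(2^{-b}\left[\sqrt{\frac Ld}
        +\left(\frac{L}{\sqrt d}\right)^{k}\right]\right),
    \qquad C_k\leq L\leq\min\{\sqrt d,\,4^b\}.
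\]
Thus one transform cannot give sub-Gaussian tails, two give them up to
$L\asymp d^{1/3}$, and each further transform extends the range. The lower
bound allows any input-independent partitions into intervals, arbitrarily
correlated dithers, any decoder, and a free real scale factor. The matching
quantizer is exactly unbiased and sends $db$ bits. It also lowers the leading
constant in the variance bound of Lin et al.\ from $8.16$ to $5.87$. For their
quantizer, we show that Chebyshev's inequality is tight down to failure
probabilities of order $1/d$.
\end{abstract}

\section{Introduction}

A vector quantizer stores a unit vector $x\in\R^d$ in $bd$ bits, from which a
decoder forms an approximation $\widehat x$. In similarity search and in
attention computations, $\widehat x$ is used through its inner products with
queries $y$. A single search may compare a query with a very large number of
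stored vectors, and one badly wrong estimate can change its outcome. The
relevant measure of accuracy is then the size of
$\langle y,\widehat x-x\rangle$ at a small failure probability $e^{-L}$. With a
uniformly random rotation, the benchmark is the sub-Gaussian rate
$2^{-b}\sqrt{L/d}$ \cite{AK17,GGX25}.

Many practical quantizers rotate $x$ and then round each coordinate separately
to one of $2^b$ cells \cite{VBP21,VBP22,ZDHM26}. Every coordinate then has a
code of the same length and can be processed in parallel. For speed, the
rotation is usually a product of a few blocks $HD$, with $H$ the
Walsh--Hadamard matrix and $D$ a random diagonal sign matrix. The number of
blocks is a basic design choice.

For second moments, one block is enough. Feng, Indyk, Kapralov, Krachun, and
Prokhorov~\cite{FIK26} proved this for the vector distortion, but used a second
transform to estimate inner products. Lin, Mirrokni, and Woodruff~\cite{LMW26}
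removed that transform by giving coordinate $i$ the dither
$U_i=(V_0+iV_1)\bmod1$, with $V_0,V_1$ independent and uniform. For unit $x$
and $y$, their unbiased estimator satisfies
\begin{equation}
    \E\abs{\langle y,\widehat x-x\rangle}^2
    \leq\left(\frac{3\pi\sqrt3}{2}+o(1)\right)\frac{1}{d\,4^b}
    \qquad(b\to\infty).
    \label{eq:lmw}
\end{equation}

In this work, we ask whether a better choice of dithers can also replace the
second transform at high confidence. It cannot. After one transform, no choice
of dithers, scalar cells, or decoder has error of smaller order than
$2^{-b}L/\sqrt d$ at high rate. We determine the optimal order of the error for
every fixed number of transforms, with no logarithmic gap.

\subsection{Related work}

\paragraph{High-probability inner-product estimation.}
Alon and Klartag~\cite{AK17} gave upper and lower bounds on the space needed for
approximate inner products by general codes. RaBitQ and its multi-bit extension
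attain the optimal tradeoff with a dense rotation \cite{GL24,GGX25}. After one
randomized Hadamard transform, the usual bound on the largest
coordinate~\cite{AC09}, uniform stochastic rounding as in~\cite{SYKM17}, and
Hoeffding's inequality give error
\begin{equation}
    O\bigl(2^{-b}\sqrt{L(L+\log d)/d}\bigr).
    \label{eq:classical}
\end{equation}
Korakitis and Nakos~\cite{KN26} analyze unbiased one-bit estimators that use two
Hadamard transforms and a Gaussian diagonal. At $d$ bits, the guarantee for
their dithered estimator is \eqref{eq:classical} with $b=1$. Their
permutation-based estimator attains error $\epsilon$ with
$O(\epsilon^{-2}(L+\log d))$ bits when this number is below roughly $\sqrt d$.
Smola~\cite{Smo26} also studies one-bit estimators based on a fast transform.

\paragraph{The number of Hadamard transforms.}
Two blocks make each coordinate nearly Gaussian \cite{BKM26,ZM26}, and three
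suffice for fixed vector codebooks~\cite{BKM26}. The approximation errors in
these results are polynomial in $1/d$, so they do not control exponentially
rare events. Sun and Xu~\cite{SX26} separate two blocks from three for
unquantized embeddings of general sets. Ailon and Liberty~\cite{AL09} control
the $\ell_4$ norm under repeated blocks using Talagrand's inequality and the
Hausdorff--Young inequality. Our upper bound builds on their argument. The
$\ell_4$ recursion alone does not give the tight bound, and we combine it with a
recursion that alternates between $\ell_2$ and $\ell_\infty$. Our lower bound
starts from indicators of subspaces of $\mathbb F_2^n$, which are well-known
hard inputs for Hadamard sketches \cite{Tro11,BLL19}.

\paragraph{Relation to Lin et al.}
We use the error decomposition and the mixed Rademacher moment bound
of~\cite{LMW26}. Our scalar rule is a version of the unbiased rule of Feng et
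al.~\cite{FIK26} for a general compander. The new ingredients are a compander
adapted to the confidence level, a sharp bound on the cell widths met by the
transformed input, and a lower bound that is valid for every joint law of the
dithers.

\subsection{Our result}

Let $B=2^b$, let $H$ be a normalized Hadamard matrix of order $d$, and put
\[
    R=HD_k\cdots HD_1,
\]
where the diagonal entries of $D_1,\dots,D_k$ are independent uniform signs.

\begin{definition}[Coordinatewise scheme]
\label{def:scheme}
A \emph{$k$-round coordinatewise scheme} has shared randomness $\omega$ that is
independent of the input. It includes $D_1,\dots,D_k$ and partitions
$\mathcal P_1,\dots,\mathcal P_d$ of $\R$, each into at most $B$ intervals. The
partitions may depend arbitrarily on one another and on the signs. On input
$x\in\Sph^{d-1}$, the message $j$ lists, for every $i$, the interval of
$\mathcal P_i$ that contains $\sqrt d\,(Rx)_i$. The reconstruction is
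\[
    \widehat x=S(x,\omega)\,\dec(j,\omega),
\]
where $\dec$ and $S$ are arbitrary measurable maps into $\R^d$ and $\R$. The
scale factor $S$ is not charged to the message.
\end{definition}

This class contains the single-stage quantizers of \cite{FIK26,LMW26}. It also
contains the Hadamard versions of DRIVE, fixed-length EDEN, and the first stage
of TurboQuant \cite{VBP21,VBP22,ZDHM26}. Stochastic rounding to a fixed codebook
is covered by adding the encoder's coins to $\omega$. Define
\[
    \rho_k(L,d)=\sqrt{\frac Ld}+\left(\frac L{\sqrt d}\right)^k.
\]

\begin{theorem}[Main theorem]
\label{thm:main}
For every integer $k\geq1$ there are $c_k,C_k>0$ such that the following hold
whenever $1\leq L\leq\sqrt d$.
\begin{enumerate}
\item For every normalized Hadamard matrix and every $b\geq1$,
Algorithm~\ref{alg:quantizer} is a $k$-round coordinatewise scheme with $S=1$
that sends exactly $db$ bits. For all $x,y\in\Sph^{d-1}$, it satisfies
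$\E[\widehat x]=x$,
\begin{equation}
    \Prb\left(\abs{\langle y,\widehat x-x\rangle}
        >\frac{C_k\,\rho_k(L,d)}{B}\right)\leq e^{-L},
    \label{eq:main-upper}
\end{equation}
and
\begin{equation}
    \E\abs{\langle y,\widehat x-x\rangle}^2\leq\frac{5.87+o_B(1)}{dB^2}.
    \label{eq:main-variance}
\end{equation}
For fixed $k$, the term $o_B(1)$ vanishes as $B\to\infty$, uniformly in
$d,L,x,y$.

\item Let $H$ be the Walsh--Hadamard matrix, and suppose that $L\geq C_k$ and
$B\geq\sqrt L$. For every $k$-round coordinatewise scheme there are
$x,y\in\Sph^{d-1}$ with
\begin{equation}
    \Prb\left(\abs{\langle y,\widehat x-x\rangle}
        \geq\frac{c_k\,\rho_k(L,d)}{B}\right)>e^{-L}.
    \label{eq:main-lower}
\end{equation}
\end{enumerate}
\end{theorem}

The first term of $\rho_k$ dominates exactly when $L\leq d^{(k-1)/(2k-1)}$. For
$k=1,2,3$, these thresholds are $1$, $d^{1/3}$, and $d^{2/5}$. With one
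transform, the theorem removes the $\log d$ from \eqref{eq:classical} and shows
that no further improvement is possible at high rate. With two transforms and
$L\leq d^{1/3}$, it improves \eqref{eq:classical} by a factor of
$\sqrt{L+\log d}$ at every bit width. At $L=\sqrt d$ the lower bound is of order
$1/B$, so beyond this point the error no longer decays with the dimension.

The hypothesis $B\geq\sqrt L$ says that $b\geq\frac12\log_2L$. We do not
determine the optimal error at lower rates. The lower bound also does not apply
to variable-length codes, residual stages, or input-dependent partitions. The
gain in \eqref{eq:main-variance} over the constant $3\pi\sqrt3/2\approx8.16$
comes from a wider Gaussian component in the compander, and we do not retain
the vector-distortion constant of~\cite{FIK26}.

The quantizer of Lin et al.\ is far from the optimal tail bound.

\begin{theorem}[Tails under affine dithering]
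\label{thm:affine}
There are absolute constants $c,b_0>0$ with the following property. Let
$b\geq b_0$, let $m\leq d$ be powers of two, and let $H$ be the Walsh--Hadamard
matrix in Sylvester order. For the quantizer of \cite[Algorithm~1]{LMW26}, there
are $x,y\in\Sph^{d-1}$ with
\[
    \Prb\left(\abs{\langle y,\widehat x-x\rangle}
        \geq\frac cB\sqrt{\frac md}\right)\geq\frac cm.
\]
\end{theorem}

At failure probability $\delta\geq1/d$, with $\delta$ sufficiently small, its
worst-case error is therefore of order $\delta^{-1/2}/(B\sqrt d)$, which is what
\eqref{eq:lmw} and Chebyshev's inequality give. Theorem~\ref{thm:main} replaces
$\delta^{-1/2}$ by $\log(1/\delta)$, with the same single transform and the same
number of bits.

\subsection{Technical overview}

Write $z=\sqrt d\,Rx$ and $w=\sqrt d\,Ry$. A compander with density $f$ has
cells of width about $\lambda(t)/B$ near $t$, where $\lambda=1/f$. With
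independent dithers, the error given $R$ is sub-Gaussian with variance proxy of
order
\[
    \frac1{dB^2}\cdot\frac1d\sum_iw_i^2\lambda(z_i)^2.
\]
The problem is to bound this average outside an event of probability $e^{-L}$.

Let $\beta=L/\sqrt d$. Talagrand's inequality lets us write each sign vector as
a well-behaved vector plus a perturbation of length $O(\sqrt L)$. This splits
$z$ into a bulk, which has a controlled moment of order slightly above four,
and an exceptional part, which passes through all $k$ perturbations. The
exceptional part has height $O(\sqrt L\,\beta^{\lfloor(k-1)/2\rfloor})$ and root
mean square $O(\beta^{\lfloor k/2\rfloor})$. We spread a fixed fraction of the
cells over the first of these scales. The average above is then
$O(1+L\beta^{2k-2})$, which gives \eqref{eq:main-upper}.

For the lower bound, we show that such an exceptional part does occur. The
Walsh--Hadamard matrix exchanges certain flat vectors on $m\asymp L$
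coordinates with flat vectors on $d/m$ coordinates. We bias the signs on the
small support in odd rounds and on the large support in even rounds. This costs
a factor $e^{-O(L)}$ in probability, and it makes both $z$ and $w$ large on a
known set of coordinates. The amplitude of the input on that set is random, so
most of these coordinates fall in wide cells.

We cannot use the dithers to create fluctuations, since they may be correlated.
We put Gaussian noise in the input instead. We match the large coordinates in
pairs and condition on the radius of each pair and on the whole message. This
fixes the norm of the input and the output of $\dec$. The angles of the pairs
remain independent, and their fluctuation inside the cells gives the term
$\beta^k/B$. Two queries are used so that the scale factor cannot cancel the
error. The term $\sqrt{L/d}/B$ follows by counting messages.

\section{Preliminaries}

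Throughout, $k$ is fixed and $N=B-1$. The letters $c,C$ denote positive
constants that depend only on $k$ and may change from line to line. We write
$\be_i$ for a standard basis vector, $u\circ v$ for the coordinatewise product,
and
\[
    \norm u_{(p)}=\Bigl(\frac1d\sum_{i=1}^d\abs{u_i}^p\Bigr)^{1/p},
    \qquad \norm u_{(\infty)}=\norm u_\infty.
\]
These normalized norms are nondecreasing in $p$.

\subsection{Randomized Hadamard transforms}

A normalized Hadamard matrix is an orthogonal matrix with entries
$\pm d^{-1/2}$. The Walsh--Hadamard matrix $H_d$ in Sylvester order is a tensor
power of $2^{-1/2}\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$. It
is symmetric, and $H_d^2=I$.

Let $2\leq p,r\leq\infty$ satisfy $1/p+1/r=1/2$, and let $p'$ be conjugate to
$p$. Interpolating between $\norm H_{1\to\infty}=d^{-1/2}$ and
$\norm H_{2\to2}=1$ gives $\norm H_{p'\to p}\leq d^{-1/r}$. H\"older's
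inequality gives $\norm{h\circ u}_{p'}\leq\norm h_2\norm u_r$. Hence
\begin{equation}
    \norm{H(h\circ u)}_{(p)}\leq d^{-1/p}\norm h_2\norm u_{(r)}.
    \label{eq:hy}
\end{equation}

Let $\eps$ be uniform on $\{\pm1\}^d$. Talagrand's inequality~\cite{Tal88}
implies that, for every closed convex set $\mathcal K\subseteq\R^d$ and $t>0$,
\begin{equation}
    \Prb(\eps\in\mathcal K)\,
    \Prb\bigl(\operatorname{dist}(\eps,\mathcal K)>t\bigr)\leq e^{-t^2/16}.
    \label{eq:talagrand}
\end{equation}

Let $X=\langle a,\eps\rangle$ and $Y=\langle a',\eps\rangle$ for unit vectors
$a,a'$. Then $\E X^4\leq3$ and $\E X^6\leq15$. The Paley--Zygmund inequality
and symmetry give
\begin{equation}
    \Prb(X\geq1/2)=\tfrac12\Prb(\abs X\geq1/2)\geq3/32.
    \label{eq:pz}
\end{equation}
Lin et al.~\cite[Lemma~4.2]{LMW26} prove that
$\E[Y^2e^{tX}]\leq(1+t^2)e^{t^2/2}$ for all real $t$. Following them, take
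$t=\sqrt{2s}\,g$ and average over a standard Gaussian $g$. This gives
\begin{equation}
    \E[Y^2e^{sX^2}]\leq\E[(1+2sg^2)e^{sg^2}]=(1-2s)^{-3/2}
    \qquad(0\leq s<1/2).
    \label{eq:mixed}
\end{equation}

\subsection{Companded scalar quantization}

Let $f$ be a smooth, positive, even probability density that is nonincreasing
on $[0,\infty)$. Let $F$ be its distribution function, and put $\lambda=1/f$.
Write $\saw(u)=u-\lfloor u\rfloor-1/2$. For $U\sim\Unif(0,1)$, define
\[
    t_l=F^{-1}\Bigl(\frac{l-1+U}N\Bigr)\quad(1\leq l\leq N),
    \qquad
    \sigma_U(t)=\saw(NF(t)-U).
\]
The index of $t$ is the number of thresholds $t_l\leq t$, namely
\begin{equation}
    J_U(t)=\lfloor NF(t)-U\rfloor+1=NF(t)-U+\tfrac12-\sigma_U(t)
    \in\{0,\dots,N\}.
    \label{eq:index}
\end{equation}
Its reconstruction is $\Q_U(t)=q_U(J_U(t))$, where
\[
    q_U(j)=\frac1N\Biggl(\sum_{l=1}^{j}\lambda(t_l)
        -\sum_{l=1}^{J_U(0)}\lambda(t_l)-\lambda(0)\sigma_U(0)\Biggr).
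\]
For the Gaussian compander, the index and the increments of $q_U$ are those of
Feng et al.~\cite{FIK26}. We need a bound on the error for every value of the
dither, so we give a direct proof.

\begin{proposition}[Scalar error bounds]
\label{prop:scalar}
For every $t\in\R$,
\[
    \E_U[\Q_U(t)]=t,
    \qquad
    \abs{\Q_U(t)-t}\leq\lambda(t)/N.
\]
Let $\psi(t)=\E_U[(\Q_U(t)-t)^2]$. If $\lambda$, $\abs{\lambda'}$, and
$\abs{\lambda''}$ are at most $A$ on $[-M,M]$, then
\[
    N^2\psi(t)\leq\lambda(t)^2/12+O_{A,M}(1/N)
    \qquad(\abs t\leq M).
\]
\end{proposition}

\begin{proof}
By definition, $N\Q_U(t)=\int_0^t\lambda\dd J_U-\lambda(0)\sigma_U(0)$. By
\eqref{eq:index}, $\mathrm dJ_U=Nf\dd t-\mathrm d\sigma_U$. Since $\lambda f=1$,
integration by parts gives
\begin{equation}
    N(\Q_U(t)-t)=-\lambda(t)\sigma_U(t)+\int_0^t\sigma_U(r)\lambda'(r)\dd r.
    \label{eq:scalar-identity}
\end{equation}
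Each $\sigma_U(r)$ is uniform on $[-1/2,1/2)$, so the right side has mean zero.
As $\lambda$ is monotone between $0$ and $t$, the right side is at most
$\lambda(t)/2+(\lambda(t)-\lambda(0))/2\leq\lambda(t)$ in absolute value.

Let $P$ be a bounded periodic antiderivative of $\saw$. Then
$\sigma_U(r)=N^{-1}\lambda(r)\frac{\mathrm d}{\mathrm dr}P(NF(r)-U)$ almost
everywhere. A second integration by parts shows that the integral in
\eqref{eq:scalar-identity} is $O_{A,M}(1/N)$ for $\abs t\leq M$. The other term
has second moment $\lambda(t)^2/12$.
\end{proof}

\section{The quantizer and its error decomposition}

In this section and the next, $H$ is any normalized Hadamard matrix and
$1\leq L\leq\sqrt d$.

\subsection{A two-scale compander}

Set
\[
    \beta=\frac L{\sqrt d},\qquad
    \alpha=\frac1k,\qquad
    T=\max\bigl\{1,\ \sqrt L\,\beta^{\lfloor(k-1)/2\rfloor}\bigr\}.
\]
Let $\kappa$ be the probability density proportional to
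$(1+t^2)^{-(1+\alpha)/2}$. We use the density
\begin{equation}
    f(t)=0.98\,\frac{e^{-t^2/10}}{\sqrt{10\pi}}
        +0.01\,\kappa(t)+0.01\,\frac{\kappa(t/T)}T.
    \label{eq:compander}
\end{equation}
The three summands give, respectively,
\begin{equation}
    \lambda(t)^2\leq\frac{10\pi}{0.98^2}\,e^{t^2/5},\qquad
    \lambda(t)\leq C(1+\abs t^{1+\alpha}),\qquad
    \lambda(t)\leq CT(1+\abs{t/T}^{1+\alpha}).
    \label{eq:widths}
\end{equation}
The first bound controls the variance, the second the bulk of the coordinates,
and the third the exceptional coordinates. Since $T\geq1$, the derivatives $f'$
and $f''$ are bounded independently of $T$. Hence $\lambda,\lambda',\lambda''$
are bounded on $[-M,M]$ in terms of $k$ and $M$ only.

\subsection{Encoder and decoder}

\begin{algorithm}[H]
\caption{$k$-round Hadamard quantizer at confidence level $1-e^{-L}$}
\label{alg:quantizer}
\begin{algorithmic}[1]
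\Require Bit width $b\geq1$, number of rounds $k$, level $L\in[1,\sqrt d]$,
normalized Hadamard matrix $H$
\State Let $J_U$ and $q_U$ be the scalar rule with density \eqref{eq:compander}.
\State Draw the shared signs $D_1,\dots,D_k$ and set $R\gets HD_k\cdots HD_1$.
\State Draw shared independent dithers $U_1,\dots,U_d\sim\Unif(0,1)$,
independently of $R$.
\Statex
\Procedure{$\enc$}{$x$}
    \State $z\gets\sqrt d\,Rx$.
    \State \Return $(J_{U_1}(z_1),\dots,J_{U_d}(z_d))$.
\EndProcedure
\Statex
\Procedure{$\dec$}{$j$}
    \State \Return $\widehat x=d^{-1/2}R^\top(q_{U_1}(j_1),\dots,q_{U_d}(j_d))$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each $J_{U_i}$ is nondecreasing and takes at most $B$ values, so this is a
coordinatewise scheme with a message of $db$ bits. For the Walsh--Hadamard
matrix, the transforms take $O(kd\log d)$ operations. In addition, the encoder
evaluates $F$ once per coordinate, and the decoder evaluates
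$\lambda\circ F^{-1}$ at most $B$ times per coordinate.

\subsection{Conditional moments and tails}

For unit vectors $x,y$, put $z=\sqrt d\,Rx$ and $w=\sqrt d\,Ry$, and define
\[
    \Psi(t)=t^2\lambda(t)^2,
    \qquad
    W(x)=\frac1d\sum_{i=1}^d\Psi\bigl(\sqrt d\,(Rx)_i\bigr).
\]

\begin{proposition}[Conditional error bounds]
\label{prop:conditional}
We have $\E[\widehat x\mid R]=x$ and
\begin{equation}
    \E\bigl[\abs{\langle y,\widehat x-x\rangle}^2\bigm|R\bigr]
    =\frac1{d^2}\sum_{i=1}^dw_i^2\psi(z_i).
    \label{eq:conditional-variance}
\end{equation}
Moreover, for every $t>0$,
\begin{equation}
    \Prb\left(\abs{\langle y,\widehat x-x\rangle}
        >\frac1N\sqrt{\frac{2t\,(W(x)+W(y))}d}\ \middle|\ R\right)\leq2e^{-t}.
    \label{eq:conditional-tail}
\end{equation}
\end{proposition}

\begin{proof}
Let $e_i=\Q_{U_i}(z_i)-z_i$. Then $\widehat x-x=d^{-1/2}R^\top e$, so
$\langle y,\widehat x-x\rangle=d^{-1}\sum_iw_ie_i$. Given $R$, the $e_i$ are
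independent and centered, which proves the first two claims. Since $\lambda$ is
even and nondecreasing on $[0,\infty)$, Proposition~\ref{prop:scalar} gives
\[
    N^2w_i^2e_i^2\leq w_i^2\lambda(z_i)^2\leq\Psi(w_i)+\Psi(z_i).
\]
Hoeffding's inequality now gives \eqref{eq:conditional-tail}.
\end{proof}

\section{Cell widths after repeated transforms}

By \eqref{eq:conditional-tail}, the upper bound reduces to an estimate for a
single vector.

\begin{lemma}[Weighted width estimate]
\label{lem:width}
For every $x\in\Sph^{d-1}$, with probability at least $1-e^{-L}/4$,
\[
    W(x)\leq C(1+L\beta^{2k-2}).
\]
\end{lemma}

Its proof rests on a decomposition of the transformed vector.

\subsection{Bulk and exceptional parts}

\begin{lemma}[Decomposition]
\label{lem:decomposition}
Let $p=4+2\alpha$ and $x\in\Sph^{d-1}$. With probability at least $1-e^{-L}/4$,
we can write $\sqrt d\,Rx=u+v$, where
\[
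    \norm u_{(p)}\leq C\bigl(1+\sqrt L\,d^{-1/p}\bigr),\qquad
    \norm v_{(2)}\leq C\beta^{\lfloor k/2\rfloor},\qquad
    \norm v_\infty\leq CT.
\]
\end{lemma}

\begin{proof}
Let $z^{(0)}=\sqrt d\,x$ and $z^{(j)}=H(\eps^{(j)}\circ z^{(j-1)})$, where
$\eps^{(j)}$ is the diagonal of $D_j$. Then $\norm{z^{(j)}}_{(2)}=1$ for all
$j$. Condition on the first $j-1$ rounds and consider the closed convex set
\[
    \mathcal K_j=\bigl\{\xi\in\R^d:\norm{H(\xi\circ z^{(j-1)})}_{(6)}\leq2\bigr\}.
\]
Every coordinate of $z^{(j)}$ is a Rademacher sum of variance one. Markov's
inequality therefore gives $\Prb(\eps^{(j)}\notin\mathcal K_j)\leq15/64$. By
\eqref{eq:talagrand}, except with probability $e^{-L}/(4k)$,
\[
    \eps^{(j)}=\xi^{(j)}+h^{(j)},\qquad
    \xi^{(j)}\in\mathcal K_j,\qquad
    \norm{h^{(j)}}_2\leq C\sqrt L.
\]
Suppose that this holds for all $j\leq k$. Set $u^{(0)}=0$, $v^{(0)}=z^{(0)}$,
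and
\[
    u^{(j)}=H(\xi^{(j)}\circ z^{(j-1)})+H(h^{(j)}\circ u^{(j-1)}),
    \qquad
    v^{(j)}=H(h^{(j)}\circ v^{(j-1)}).
\]
By induction, $z^{(j)}=u^{(j)}+v^{(j)}$.

Inequality \eqref{eq:hy} with exponents $(4,4)$ gives
$\norm{u^{(j)}}_{(4)}\leq2+C\sqrt\beta\,\norm{u^{(j-1)}}_{(4)}$. Since
$\beta\leq1$, we have $\norm{u^{(j)}}_{(4)}\leq C$ for all $j\leq k$. In the
last round, use \eqref{eq:hy} with exponents $(p,r)$. Here $4<p\leq6$ and $r<4$,
so
\[
    \norm{u^{(k)}}_{(p)}
    \leq2+C\sqrt L\,d^{-1/p}\norm{u^{(k-1)}}_{(4)}
    \leq C\bigl(1+\sqrt L\,d^{-1/p}\bigr).
\]

The two endpoint cases of \eqref{eq:hy} give
\[
    \norm{v^{(j)}}_\infty\leq C\sqrt L\,\norm{v^{(j-1)}}_{(2)},
    \qquad
    \norm{v^{(j)}}_{(2)}\leq C\sqrt{L/d}\,\norm{v^{(j-1)}}_\infty.
\]
Thus $\norm{v^{(j)}}_{(2)}\leq C\beta\norm{v^{(j-2)}}_{(2)}$ for $j\geq2$. Also,
$\norm{v^{(0)}}_{(2)}=1$ and
$\norm{v^{(1)}}_{(2)}\leq1+\norm{u^{(1)}}_{(2)}\leq3$. It follows that
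$\norm{v^{(j)}}_{(2)}\leq C\beta^{\lfloor j/2\rfloor}$ for $j\leq k$, and hence
$\norm{v^{(k)}}_\infty\leq C\sqrt L\,\beta^{\lfloor(k-1)/2\rfloor}\leq CT$. Take
$u=u^{(k)}$ and $v=v^{(k)}$.
\end{proof}

\subsection{Proof of the weighted width estimate}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Take $u,v$ from Lemma~\ref{lem:decomposition}. Since $\Psi(t)$ is nondecreasing
in $\abs t$, we have $\Psi(u_i+v_i)\leq\Psi(2u_i)+\Psi(2v_i)$. The second bound
in \eqref{eq:widths} gives $\Psi(2u_i)\leq C(1+\abs{u_i}^p)$. The third, with
$\abs{v_i}\leq CT$, gives $\Psi(2v_i)\leq CT^2v_i^2$. Hence
\[
    W(x)\leq C\Bigl(1+\frac{L^{2+\alpha}}d+T^2\beta^{2\lfloor k/2\rfloor}\Bigr).
\]
By the choice of $\alpha$,
\[
    L^{2+\alpha}/d=(L\beta^{2k})^{1/k}\leq1+L\beta^{2k-2}.
\]
Finally, $\lfloor(k-1)/2\rfloor+\lfloor k/2\rfloor=k-1$, so
$T^2\beta^{2\lfloor k/2\rfloor}\leq1+L\beta^{2k-2}$.
\end{proof}

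\section{Lower bounds for coordinatewise schemes}

Throughout this section, $H$ is the Walsh--Hadamard matrix and we fix a
$k$-round coordinatewise scheme. Let $m$ be a power of two with
$2\leq m\leq\sqrt d$, and set
\[
    \gamma=\frac m{\sqrt d},\qquad
    n=\begin{cases}d/m,&k\text{ odd},\\ m,&k\text{ even},\end{cases}\qquad
    \theta=2^{-k}\gamma^{\lfloor k/2\rfloor}\sqrt{\frac dn}.
\]
We will produce $2n$ transformed coordinates of size about $\theta$. For both
parities of $k$, direct substitution gives
\begin{equation}
    m\leq n\leq d,\qquad
    \theta\leq\sqrt m,\qquad
    \frac{\theta^2\sqrt{mn}}d=4^{-k}\gamma^k.
    \label{eq:parameters}
\end{equation}
The two terms of $\rho_k$ come from the following two statements.

\begin{proposition}[Counting bound]
\label{prop:counting}
There are $x,y\in\Sph^{d-1}$ such that
$\abs{\langle y,\widehat x-x\rangle}\geq c\sqrt{m/d}/B$ with probability at
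least $e^{-Cm}$.
\end{proposition}

\begin{proposition}[Large-coordinate bound]
\label{prop:large}
There is $\theta_0=\theta_0(k)$ with the following property. If
$\theta\geq\theta_0$ and $B\geq\sqrt m$, then there are $x,y\in\Sph^{d-1}$ such
that $\abs{\langle y,\widehat x-x\rangle}\geq c\gamma^k/B$ with probability at
least $e^{-Cm}$.
\end{proposition}

\subsection{Counting messages}

\begin{proof}[Proof of Proposition~\ref{prop:counting}]
Fix $\omega$ and an open orthant for $z=\sqrt d\,Rx$. In this orthant,
$\mathcal P_i$ divides the values of $\abs{z_i}$ into at most $B$ intervals,
which we number in increasing order. The index vectors of two points of the
sphere cannot differ by a positive multiple of $(1,\dots,1)$, since one point
would then have larger norm. The grid $\{1,\dots,B\}^d$ has at most $dB^{d-1}$
lines in this direction. Outside a null set of inputs, the number of messages is
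therefore at most $2^ddB^{d-1}\leq(8B)^{d-1}$. Each message confines
$\widehat x$ to one line through the origin.

Let $x$ be uniform on the sphere. Its squared distance to a fixed line through
the origin has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The
second factor is increasing, so the distance is at most $r$ with probability at
most $r^{d-1}$. A union bound shows that $\norm{\widehat x-x}_2\geq1/(16B)$ with
probability at least $1/2$.

Let $y=g/\norm g_2$ for an independent standard Gaussian vector $g$. With
probability at least $e^{-Cm}$, we have $g_1^2\geq m$ and
$\sum_{i\geq2}g_i^2\leq2d$, and then $y_1^2\geq m/(3d)$. By rotation invariance,
the same bound holds for the component of $y$ along $\widehat x-x$. This proves
the claim for random $x,y$ independent of $\omega$, and averaging gives a fixed
pair.
\end{proof}

\subsection{Tilted signs}

Write $H=H_m\otimes H_{d/m}$ and index the coordinates by $[m]\times[d/m]$. For
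$s\in\{1,2\}$, let
\[
    a_s=(H_m\be_s)\otimes\be_s,
    \qquad\text{so that}\qquad
    Ha_s=\be_s\otimes(H_{d/m}\be_s).
\]
These unit vectors have entries of constant absolute value on their supports,
which are $[m]\times\{s\}$ and $\{s\}\times[d/m]$. In particular, $H^ka_1$ and
$H^ka_2$ have disjoint supports of size $n$.

For odd $j$, let $M_j$ be the diagonal matrix with entries $1/2$ on
$[m]\times\{1,2\}$. For even $j$, let it have entries $\gamma/2$ on
$\{1,2\}\times[d/m]$. All other entries are zero. In both cases,
\begin{equation}
    \tr M_j\leq\sqrt d,\qquad \tr M_j^2=m/2.
    \label{eq:traces}
\end{equation}
Let $\Prb'$ be the law under which the signs are independent with
$\E'D_j=M_j$. The conditional law of all other randomness given the signs is
unchanged.

\begin{lemma}[Tilted law]
\label{lem:tilt}
Every event $\mathcal E$ satisfies
$\Prb(\mathcal E)\geq e^{-km/2}\,\Prb'(\mathcal E)^2$. Moreover, for
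$s\in\{1,2\}$, every unit vector $a$, and every $i$,
\[
    \E'[Ra_s]=2^{-k}\gamma^{\lfloor k/2\rfloor}H^ka_s,
    \qquad
    \operatorname{Var}'\bigl(\sqrt d\,(Ra)_i\bigr)\leq k.
\]
\end{lemma}

\begin{proof}
The density $\mathrm d\Prb'/\mathrm d\Prb$ has second moment
$\prod_{j,i}(1+(M_j)_{ii}^2)\leq e^{km/2}$, so the first claim follows from
Cauchy--Schwarz. Next, $\E'R=HM_k\cdots HM_1$. We have $M_ja_s=a_s/2$ for odd
$j$ and $M_jHa_s=(\gamma/2)Ha_s$ for even $j$. Since $H^2=I$, this gives the
mean.

For the variance, let $R_0=I$ and $R_j=HD_jR_{j-1}$. Let $A_k=H$ and
$A_{j-1}=A_jM_jH$. By \eqref{eq:traces} and downward induction, every entry of
every $A_j$ is at most $d^{-1/2}$ in absolute value. Revealing the rounds in
order gives the martingale decomposition
\[
    R-\E'R=\sum_{j=1}^kA_j(D_j-M_j)R_{j-1}.
\]
Given the earlier rounds, the $j$th increment of $\sqrt d\,(Ra)_i$ has variance
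at most $d\sum_l(A_j)_{il}^2(R_{j-1}a)_l^2\leq1$. The increments are
orthogonal, so the total variance is at most $k$.
\end{proof}

\subsection{An anti-concentration estimate}

The next lemma is a standard blocking argument of the kind used by
Montgomery-Smith~\cite{Mon90}.

\begin{lemma}[Lower tail estimate for independent sums]
\label{lem:anti}
Let $Y_1,\dots,Y_n$ be independent real random variables, at least $n/2$ of
which have densities bounded by $1/s$. For every integer $1\leq m\leq n$ and
every $a\in\R$,
\[
    \Prb\Bigl(\abs[\Big]{\sum_\ell Y_\ell-a}\geq cs\sqrt{mn}\Bigr)\geq e^{-Cm},
\]
where $c,C$ are absolute constants.
\end{lemma}

\begin{proof}
Let $Z_\ell=Y_\ell-Y_\ell'$, where $(Y_\ell')$ is an independent copy. If the
density of $Y_\ell$ is at most $1/s$, then
$\Prb(\abs{Z_\ell}\geq s/4)\geq1/2$. With probability at least $1/2$, the number
$n'$ of indices with $\abs{Z_\ell}\geq s/4$ is therefore at least $n/4$.
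Condition on absolute values for which this holds. The signs of the $Z_\ell$ are
independent and uniform.

Divide all indices into $m'=\lceil m/4\rceil\leq n'$ blocks, each containing at
least $n'/(2m')$ of these large terms. By \eqref{eq:pz}, with probability at
least $(3/32)^{m'}$ every block sum is at least $(s/8)\sqrt{n'/(2m')}$. In that
case $\sum_\ell Z_\ell\geq(s/8)\sqrt{mn/32}$. To finish, use
$\Prb(\abs{\sum Z_\ell}\geq2t)\leq2\,\Prb(\abs{\sum Y_\ell-a}\geq t)$.
\end{proof}

\subsection{Proof of the large-coordinate bound}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Put $K=20\sqrt k$ and $\Delta=10^{-4}\theta/B$. By \eqref{eq:parameters} and the
hypothesis on $B$, we have $\Delta\leq1$. We take $\theta_0$ sufficiently large
in terms of $K$. Since $\theta\leq d^{1/4}$, this also makes $d$ large. We work
under $\Prb'$ until the last step.

\paragraph{The queries and the input.}
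Define the orthonormal queries $y_\pm=(a_1\pm a_2)/\sqrt2$, and let
$w^\pm=\sqrt d\,Ry_\pm$. Match the support of $H^ka_1$ with that of $H^ka_2$ to
form $n$ disjoint pairs $(i_\ell,i_\ell')$. For $u\in\R^d$, write
\[
    u[\ell]=\bigl(\operatorname{sign}((H^ka_1)_{i_\ell})\,u_{i_\ell},\
        \operatorname{sign}((H^ka_2)_{i_\ell'})\,u_{i_\ell'}\bigr)\in\R^2.
\]
With $\bu_\pm=(1,\pm1)/\sqrt2$, Lemma~\ref{lem:tilt} gives
\begin{equation}
    \E'\norm{w^\pm[\ell]-\theta\bu_\pm}_2^2\leq2k.
    \label{eq:pair-variance}
\end{equation}

Let $\tau\sim\Unif[0.1,0.2]$ and $g\sim\mathcal N(0,I_d)$ be independent of each
other and of $\omega$. Set
\[
    \widetilde x=\tau y_++g/\sqrt d,\qquad
    \nu=\norm{\widetilde x}_2,\qquad
    x=\widetilde x/\nu,\qquad
    \zeta=\sqrt d\,R\widetilde x=\tau w^++Rg.
\]
Given $(\omega,\tau)$, the vector $\zeta$ has law $\mathcal N(\tau w^+,I_d)$.
The message records the interval of the dilated partition $\nu\mathcal P_i$ that
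contains $\zeta_i$. Let
\[
    \mathcal G=\bigl\{0.9\leq\norm g_2/\sqrt d\leq1.1,\ \
        \abs{\langle y_\pm,g\rangle}\leq\sqrt d/100\bigr\}.
\]
For large $d$, we have $\Prb'(\mathcal G)\geq0.99$. On $\mathcal G$, we have
$0.7\leq\nu\leq1.3$ for every value of $\tau$.

\paragraph{Most pairs lie well inside their cells.}
Let $\mathcal D_\ell\subset\R^2$ be the closed disc of radius $K$ centered at
$\tau w^+[\ell]$. Call the pair $\ell$ \emph{regular} if
$\norm{w^\pm[\ell]-\theta\bu_\pm}_2\leq K$ for both signs and
$\zeta[\ell]\in\mathcal D_\ell$. Call it \emph{deep} if, in addition,
$\norm{(Rg)[\ell]}_2\leq K-1$ and both of its coordinates $\zeta_i$ are at
distance more than $\Delta$ from the endpoints of $\nu\mathcal P_i$.

By \eqref{eq:pair-variance} and Markov's inequality, the conditions on
$w^\pm[\ell]$ and $(Rg)[\ell]$ fail with probability at most
$4k/K^2+2/(K-1)^2\leq0.02$. These conditions and $\mathcal G$ depend only on
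$(\omega,g)$. Fix $(\omega,g)$ satisfying them, and let $i$ be a coordinate of
the pair. For large $\theta_0$, we have $\abs{w_i^+}\geq\theta/2$ and
$\abs{(Rg)_i}\leq\abs{w_i^+}/10$. As a function of $\tau$, the coordinate
$z_i=\zeta_i/\nu$ has derivative
\[
    \frac{\mathrm dz_i}{\mathrm d\tau}
    =\frac{w_i^+}\nu\left(1-\Bigl(\tau+\frac{(Rg)_i}{w_i^+}\Bigr)
        \frac1\nu\frac{\mathrm d\nu}{\mathrm d\tau}\right).
\]
Since $\abs{\mathrm d\nu/\mathrm d\tau}\leq1$, the factor in parentheses is at
least $1-0.3/0.7=4/7$. The derivative thus has constant sign and absolute value
at least $\theta/5$. Hence $z_i$ has conditional density at most $50/\theta$.

The partition $\mathcal P_i$ is fixed and has fewer than $B$ finite endpoints.
So $z_i$ lies within $2\Delta$ of an endpoint with probability at most
$200\Delta B/\theta=0.02$. Since $\Delta/\nu\leq2\Delta$, we conclude that
\[
    \Prb'(\mathcal G\cap\{\ell\text{ is not deep}\})\leq0.06.
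\]
Let $\mathcal A$ be the event that $\mathcal G$ holds and at least $n/2$ pairs
are deep. Markov's inequality gives $\Prb'(\mathcal A)\geq0.99-0.12\geq3/4$.

\paragraph{Conditioning on the message.}
Let $\mathcal F_0$ be generated by $\omega$, $\tau$, the unpaired coordinates of
$\zeta$, and the radii $\norm{\zeta[\ell]}_2$. It determines
$\nu=\norm\zeta_2/\sqrt d$. Given $\mathcal F_0$, the points $\zeta[\ell]$ are
independent. Each lies on a known circle, where its density with respect to arc
length is proportional to $\exp(-\norm{\,\cdot-\tau w^+[\ell]}_2^2/2)$.

Now reveal, for each $\ell$, whether $\zeta[\ell]\in\mathcal D_\ell$, together
with the two interval indices of the pair. Call the resulting $\sigma$-algebra
$\mathcal F$. It determines the whole message. Given $\mathcal F_0$, the
information revealed for $\ell$ is a finite-valued function of $\zeta[\ell]$
alone. Hence the points $\zeta[\ell]$ remain independent given $\mathcal F$, and
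the law of each is restricted to a known subset $\Gamma_\ell$ of its circle.

Call $\ell$ \emph{free} if it is regular and $\Gamma_\ell$ has length at least
$\Delta$. This property is $\mathcal F$-measurable. Every deep pair is free: its
circle has radius at least $\theta/10-2K\geq1$, and moving a distance at most
$\Delta\leq1$ along it changes none of the revealed information. For a free
pair, $\Gamma_\ell\subseteq\mathcal D_\ell$. The conditional density of
$\zeta[\ell]$ with respect to arc length is therefore at most
\begin{equation}
    e^{K^2/2}/\Delta.
    \label{eq:arc-density}
\end{equation}

\paragraph{Removing the scale factor.}
Choose an $\mathcal F$-measurable unit vector $y_*=\mu_+y_++\mu_-y_-$ orthogonal
to $\dec(j,\omega)$. Then $\langle y_*,\widehat x\rangle=0$, whatever the value
of $S$. When $\nu\leq1.3$, it follows that
\begin{equation}
    \max_\pm\abs{\langle y_\pm,\widehat x-x\rangle}
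    \geq\frac{\abs{\langle y_*,x\rangle}}{\sqrt2}
    \geq\frac{\abs{\langle y_*,\widetilde x\rangle}}2.
    \label{eq:two-queries}
\end{equation}

Suppose first that $\Prb'(\mathcal A\cap\{\abs{\mu_-}<1/2\})\geq3/8$. On this
event,
$\abs{\langle y_*,\widetilde x\rangle}\geq\sqrt3\,\tau/2-0.02\geq1/20$. The left
side of \eqref{eq:two-queries} is then at least $1/40\geq\gamma^k/(40B)$.

Otherwise, with probability at least $3/8$, we have $\nu\leq1.3$ and
$\abs{\mu_-}\geq1/2$, and at least $n/2$ pairs are free. This event is
$\mathcal F$-measurable, and we condition on an outcome of $\mathcal F$ in it.
Put $w^*=\mu_+w^++\mu_-w^-$. Then
\[
    d\,\langle y_*,\widetilde x\rangle=\langle w^*,\zeta\rangle
    =\sum_{\ell=1}^nY_\ell-a,
    \qquad
    Y_\ell=\langle w^*[\ell],\zeta[\ell]\rangle,
\]
where $a$ is known and the $Y_\ell$ are independent.

Let $\ell$ be free. Its circle meets $\mathcal D_\ell$ in a single arc, whose
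points are all within $2K$ of $\tau\theta\bu_+$. With a suitable orientation,
the unit tangent to this arc is $\bu_-+O(K/\theta)$. By regularity,
$w^*[\ell]=\theta(\mu_+\bu_++\mu_-\bu_-)+O(K)$. The derivative of $Y_\ell$ along
the arc is thus $\mu_-\theta+O(K)$. For large $\theta_0$, it has constant sign
and absolute value at least $\theta/4$. By \eqref{eq:arc-density}, $Y_\ell$ has
density at most $4e^{K^2/2}/(\theta\Delta)$. Lemma~\ref{lem:anti} and
\eqref{eq:parameters} show that, with conditional probability at least
$e^{-Cm}$,
\[
    \abs{\langle y_*,\widetilde x\rangle}
    \geq\frac{c\,\theta\Delta\sqrt{mn}}d\geq\frac{c\gamma^k}B.
\]

\paragraph{Returning to uniform signs.}
In both cases, \eqref{eq:two-queries} gives
\[
    \Prb'\Bigl(\max_\pm\abs{\langle y_\pm,\widehat x-x\rangle}
        \geq c\gamma^k/B\Bigr)\geq e^{-Cm}.
\]
By Lemma~\ref{lem:tilt}, the same holds under $\Prb$ with a larger $C$. One of
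the two queries accounts for at least half of this probability. Since $x$ is
independent of $\omega$, averaging gives a fixed input.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unbiasedness follows from Proposition~\ref{prop:conditional}. Apply
Lemma~\ref{lem:width} to $x$ and to $y$, and apply \eqref{eq:conditional-tail}
with $t=L+\log4$. Outside an event of probability at most $e^{-L}$,
\[
    \abs{\langle y,\widehat x-x\rangle}
    \leq\frac CN\sqrt{\frac Ld}\,\bigl(1+\sqrt L\,\beta^{k-1}\bigr)
    =\frac{C\rho_k(L,d)}N.
\]
Since $N\geq B/2$, this proves \eqref{eq:main-upper}.

For the variance, fix $M>0$. Given the first $k-1$ rounds, $z_i$ and $w_i$ are
normalized Rademacher sums in the signs of $D_k$, so \eqref{eq:mixed} applies.
Proposition~\ref{prop:scalar} and the first bound in \eqref{eq:widths} give
\begin{align*}
    N^2\,\E[w_i^2\psi(z_i)]
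    &\leq\frac{10\pi}{12\cdot0.98^2}\,\E[w_i^2e^{z_i^2/5}]+O_{k,M}(1/N)
        +C\,\E[w_i^2e^{z_i^2/5}\mathbf 1_{\{\abs{z_i}>M\}}]\\
    &\leq\frac{10\pi}{12\cdot0.98^2}\Bigl(\frac53\Bigr)^{3/2}
        +O_{k,M}(1/N)+Ce^{-2M^2/15}.
\end{align*}
For the last term we used $e^{t^2/5}\leq e^{-2M^2/15}e^{t^2/3}$ when
$\abs t>M$. The first term is less than $5.87$. Substitute into
\eqref{eq:conditional-variance}, let $B\to\infty$, and then let $M\to\infty$.
This proves \eqref{eq:main-variance} with the stated uniformity.

For the lower bound, let $m$ be a power of two with $2\leq m\leq L$. Then
$m\leq\sqrt d$ and $B\geq\sqrt m$. If $\theta\geq\theta_0$, both
Proposition~\ref{prop:counting} and Proposition~\ref{prop:large} apply. If
$\theta<\theta_0$, then \eqref{eq:parameters} gives
$\gamma^k\leq4^k\theta_0^2\sqrt{m/d}$, and Proposition~\ref{prop:counting}
suffices. In either case, there are unit vectors $x,y$ with
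\[
    \Prb\bigl(\abs{\langle y,\widehat x-x\rangle}\geq c\rho_k(m,d)/B\bigr)
    \geq e^{-C'm},
\]
where $C'\geq1$ depends only on $k$. For $L\geq4C'$, choose $m$ to be the largest
power of two not exceeding $L/(2C')$. Then $e^{-C'm}>e^{-L}$ and
$\rho_k(m,d)\geq(4C')^{-k}\rho_k(L,d)$, which proves \eqref{eq:main-lower}.
\end{proof}

\begin{corollary}[Sub-Gaussian range]
Fix $k$, let $H$ be the Walsh--Hadamard matrix, and let
$C_k\leq L\leq\min\{\sqrt d,B^2\}$. A $k$-round coordinatewise scheme can attain
error $O(\sqrt{L/d}/B)$ with failure probability $e^{-L}$ on all unit inputs and
queries if and only if $L=O(d^{(k-1)/(2k-1)})$.
\end{corollary}

\begin{proof}
The ratio of $\rho_k(L,d)$ to $\sqrt{L/d}$ is $1+(L^{2k-1}/d^{k-1})^{1/2}$.
\end{proof}

\section{Tails under affine dithering}

In this section we use the quantizer of~\cite{LMW26}. Its compander is
$F_0(t)=\Phi(t/\sqrt3)$, where $\Phi$ is the standard Gaussian distribution
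function. By \eqref{eq:index}, its scalar rule can be written as
\[
    \Q_U^0(t)=G_B\bigl(r-\saw(Nr-U)/N\bigr),\qquad r=F_0(t).
\]
With $z=\sqrt d\,HDx$ and $U_i=(V_0+iV_1)\bmod1$, it returns
$\widehat x=d^{-1/2}DH^\top(\Q^0_{U_i}(z_i))_{i=1}^d$. We use two properties of
the map $G_B$, due to Feng et al.\ and recorded in
\cite[Section~2.2]{LMW26}. The average of $G_B$ over an interval of length $1/N$
centered at $r\in(0,1)$ is $F_0^{-1}(r)$. Also, uniformly for $t$ in a bounded
set,
\begin{equation}
    \E_U[(\Q_U^0(t)-t)^2]\leq\frac{1+o_B(1)}{12N^2F_0'(t)^2}.
    \label{eq:feng}
\end{equation}

\begin{lemma}[Sawtooth approximation]
\label{lem:saw}
Let $r_0=F_0(1)$ and $\Lambda=1/F_0'(1)$. Then
\[
    \frac N\Lambda\bigl(\Q_U^0(1)-1\bigr)=-\saw(Nr_0-U)+\eta(U),
    \qquad \E[\eta(U)^2]=o_B(1).
\]
\end{lemma}

\begin{proof}
Let $E=G_B-F_0^{-1}$. Differentiating the averaging identity shows that
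$E(r+1/N)-E(r)=O(N^{-2})$ for almost every $r$ near $r_0$. As $r$ ranges over
$[r_0,r_0+1/N]$, the argument $r-\saw(Nr-U)/N$ either equals its value at $r_0$
or exceeds that value by $1/N$. Let $\chi(U)$ be the value of $E$ at the
argument for $r_0$. For $t=F_0^{-1}(r)$ and almost every $U$, Taylor's theorem
gives
\[
    \Q_U^0(t)-t=-\frac\Lambda N\saw(Nr-U)+\chi(U)+O(N^{-2}).
\]
Take $r$ uniform on this interval. For fixed $U$, the sawtooth has mean zero and
second moment $1/12$ in $r$. The first two terms are therefore orthogonal, and
\eqref{eq:feng} gives
\[
    \frac{\Lambda^2}{12N^2}+\E[\chi(U)^2]
    \leq(1+o_B(1))\frac{\Lambda^2}{12N^2}.
\]
Thus $\E[\chi(U)^2]=o(N^{-2})$. Setting $r=r_0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Divide the coordinates into $d/m$ blocks of $m$ consecutive indices, and let
$\Pi$ be the projection that averages over each block. Since
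$H=H_{d/m}\otimes H_m$, there is a set $I$ of $d/m$ columns of $H$ that form an
orthonormal basis of the range of $\Pi$. Take $x=\be_1$ and
$y=\sqrt{m/d}\,\mathbf 1_I$. Write $\eps_1,\dots,\eps_d$ for the signs in $D$.

With probability $1/(200m)$, we have $\eps_1=1$ and $V_1\leq1/(100m)$. Condition
on such values. Then $z_i=1$ for all $i$, and each $U_i$ is still uniform. Put
$e_i=\Q^0_{U_i}(1)-1$ and $s_i=\saw(Nr_0-U_i)$.

The first entry of $s$ in a given block is at least $1/4$ with probability
$1/4$. In that case all entries of the block are at least $1/5$, since the
dither advances by at most $1/100$ within it. The fraction of such blocks has
mean $1/4$, so it is at least $1/8$ with probability at least $1/8$. On this
event, $\norm{\Pi s}_{(2)}\geq1/15$. By Lemma~\ref{lem:saw} and Markov's
inequality, for $b\geq b_0$ we have $\norm{(\eta(U_i))_i}_{(2)}\leq1/30$ with
probability at least $15/16$. Hence, with conditional probability at least
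$1/16$,
\[
    \Bigl(\frac1d\sum_{j\in I}(H^\top e)_j^2\Bigr)^{1/2}
    =\norm{\Pi e}_{(2)}\geq\frac\Lambda{30N}.
\]

Finally,
\[
    \langle y,\widehat x-x\rangle
    =\sqrt{\frac md}\,\sum_{j\in I}\eps_j\frac{(H^\top e)_j}{\sqrt d}.
\]
The vector $e$ is independent of $\eps_2,\dots,\eps_d$, and fixing one sign does
not change the law of the absolute value of a Rademacher sum. By \eqref{eq:pz},
the error is at least $\sqrt{m/d}\,\Lambda/(60N)$ in absolute value with further
conditional probability at least $3/16$. Multiplying the three probabilities
proves the theorem.
\end{proof}

\end{document}
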